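\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ren}{\mathcal{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\title{Fast Sampling on Manifolds without Geodesics:\\ Projections meet Log-Sobolev}
\author{Claude}
\date{Autonomous unpublished manuscript}

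\begin{document}
\maketitle

\begin{abstract}
Guarantees for sampling on a manifold usually assume exact geodesics or exact Brownian increments, while implementations step in the tangent space and project back. Wang, Lei and Panageas observed in experiments that this works. We prove that projections suffice to recover Euclidean rates under a log-Sobolev inequality. On an $n$-dimensional submanifold of reach $\tau$, the smoothness constant $L$ of the potential is replaced by $\Lambda=L+n/\tau^2$. With log-Sobolev constant $\alpha$ and stepsize $\eps$, the projected Langevin algorithm converges geometrically in R\'enyi and KL divergence, up to a bias $O(\eps n\Lambda^2/\alpha)$. A second algorithm reaches high accuracy with $\tilde O(\sqrt n\,\Lambda/\alpha)$ projections. Neither bound involves the ambient dimension or derivatives of the curvature. Given one such derivative, we reduce sampling on the manifold to sampling log-concave densities on $\R^n$ with condition number $3$. The two problems then have the same dimension dependence, and the factor $\sqrt n$ improves to $n^{1/3}$.
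\end{abstract}

\section{Introduction}
Constrained models in statistics, molecular simulation and machine learning lead to distributions $\nu=e^{-f}$ on a submanifold $M\subset\R^N$. Wang, Lei and Panageas \cite{WLP} proposed to sample them by the Geodesic Langevin Algorithm (GLA), which maps a tangent Langevin step to $M$ by the exponential map. Their aim was a manifold version of the theorem of Vempala and Wibisono \cite{VW}. Their KL bound rests on assumed estimates for derivatives of the joint law of consecutive iterates, and they ask for an analysis without this assumption. They also name unbiased algorithms and open manifolds as further goals. In their experiments they replace the exponential map by a projection and find that it performs well, but their theory does not cover this replacement.

This last point matters in practice, because on most manifolds geodesics cannot be computed exactly. We therefore ask how fast one can sample with projections alone.

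\paragraph{Projected Langevin Algorithm (PLA).} There are two standard ways to bring $x+v$, with $v\in T_xM$, back to $M$ \cite{AM}. The \emph{nearest-point retraction} returns the point of $M$ closest to $x+v$, and is the one used in \cite{WLP}. The \emph{orthographic retraction} moves $x+v$ along the normal space at $x$ until it meets $M$, as the SHAKE and RATTLE integrators do. Let $\Retr$ be either one, and let $\tau$ be a lower bound on the reach of $M$ (Definition~\ref{def:reach}). One iteration has two parts.
\begin{enumerate}
\item Tangent step: draw a standard Gaussian $\xi_k$ in $T_{x_k}M$ and set $v_k=-\eps\grad f(x_k)+\sqrt{2\eps}\,\xi_k$.
\item Projection step: set $x_{k+1}=\Retr_{x_k}(v_k)$ if $|v_k|\le\tau/10$, and $x_{k+1}=x_k$ otherwise.
\end{enumerate}
The length test ensures that the retraction is defined. For our stepsizes it fails with probability at most $e^{-c\tau^2/\eps}$.

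\begin{theorem}[Informal]\label{thm:informal}
Let $M$ have dimension $n$ and reach $\tau$. Suppose that $\|\Hess f\|\le L$ and that $\nu$ has log-Sobolev constant $\alpha$. Put $\Lambda=L+n/\tau^2$.
\begin{enumerate}
\item If $M$ is closed and $\eps$ is small enough, PLA converges in R\'enyi divergence, hence in KL divergence, at rate $e^{-c\alpha\eps k}$ up to a bias $C\eps n\Lambda^2/\alpha$.
\item One can sample to total variation error $\delta$ with $\tilde O(\sqrt n\,\Lambda/\alpha)$ projections and evaluations of $f$ and $\grad f$.
\item If the second derivative of the tangent plane is $O(\tau^{-2})$, sampling $\nu$ reduces to $\tilde O(\Lambda/\alpha)$ log-concave sampling problems on $\R^n$ with condition number $3$. In particular $\tilde O(n^{1/3}\Lambda/\alpha)$ queries suffice.
\end{enumerate}
Parts 2 and 3 are polylogarithmic in $1/\delta$. They allow open manifolds, and initial laws whose density relative to $\nu$ is as large as $e^{\tilde O(n)}$.
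\end{theorem}

The proofs bring two technical contributions.
\begin{itemize}
\item We analyze an unadjusted chain without a Fokker--Planck equation. The argument differentiates the transition density only in its \emph{starting} point. This is why a bound on the reach is enough, and why nothing is assumed about the laws of the iterates.
\item We construct a proximal sampler whose noising step is one projection. It contracts entropy with steps of length comparable to $\tau$. Its reverse step is a Euclidean sampling problem that contains no volume element.
\end{itemize}

\paragraph{Comparison to literature.} With $L$ in place of $\Lambda$, the rate and bias in part 1 are those of \cite{VW,CELSZ} in $\R^n$, and part 2 is the Euclidean complexity of \cite{FYC}. To our knowledge, no KL or total variation bound with explicit dependence on dimension and geometry was known for a projection-based sampler on a general submanifold.

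The closest recent result is Jiang's \cite{Jiang}. It shows that a Metropolized geodesic walk mixes from a warm start in $\tilde O(n\psi^{-2}\max\{L,\|\mathrm{Rm}\|,\|\nabla\mathrm{Rm}\|^{2/3}\})$ steps, where $\psi$ is the Cheeger constant and $\mathrm{Rm}$ the curvature tensor. Each step uses an exact geodesic. Part 3 uses none, allows a cold start, and has $n^{1/3}L$ in place of $nL$. In exchange it assumes a log-Sobolev inequality and extrinsic curvature bounds, and its curvature term carries an extra factor $n^{1/3}$. On the unit sphere with $L=n/2$, the bound drops from $\tilde O(n)$ to $\tilde O(n^{1/3})$.

\section{Related Works}
KL guarantees under a log-Sobolev inequality were proved for products of spheres in \cite{LE} and for Hessian manifolds in \cite{GV}. Both use exact Brownian increments. Wasserstein bounds for GLA appear in \cite{CZS,ZS}, and \cite{CZS} remarks that its one-step estimate extends to sufficiently accurate retractions. The Riemannian proximal sampler of \cite{GBM} has high accuracy, and is built on oracles for Brownian increments and for the heat kernel.

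Projection schemes for constrained diffusions are studied in \cite{CLV}. Their Metropolized forms are developed in \cite{BSU,ZHG,LRS}, with an emphasis on exact invariance. Random walks based on second-order retractions converge to Brownian motion \cite{SHSW}, and weak error bounds for Langevin schemes on compact manifolds are given in \cite{BLST}.

We use several ideas from earlier work. The Euclidean proximal sampler is analyzed in \cite{LST}, and under isoperimetry in \cite{CCSW}. The two-sample rejection rule in Appendix~\ref{app:cost} is from \cite{FYC}. The cancellation of Jacobians for the orthographic retraction underlies \cite{ZHG,LRS}. Gaussian concentration gains a factor $\sqrt n$ in the analysis of acceptance ratios in \cite{WSC}, and plays a similar part here. Integration by parts in the noise is used for geodesic proposals in \cite{Jiang}. Lemma~\ref{lem:nash} is in the spirit of spectral profile bounds \cite{GMT}.

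\section{Preliminaries}
Throughout, $M\subset\R^N$ is a smooth connected $n$-dimensional submanifold without boundary, and a closed subset of $\R^N$. We call $M$ a \emph{closed manifold} if it is also compact. Densities on $M$ refer to the volume measure $dx$, and $d(x,y)$ is geodesic distance. The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $c_0$ in the stepsize conditions is a sufficiently small absolute constant, chosen after them.

\subsection{Geometry of submanifolds}
\begin{definition}[Reach]\label{def:reach}
$M$ has reach at least $\tau$ if every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. We write $\Pi$ for the nearest-point map.
\end{definition}

Our statements are invariant under dilations. \emph{In this subsection and in all proofs we take $\tau=1$.}

Let $P_x$ and $P_x^\perp$ be the orthogonal projections onto $T_xM$ and the normal space $N_xM$. Let $\II_x$ be the second fundamental form. For $w\in N_xM$ define $S^x_w$ on $T_xM$ by $\ip{S^x_wu}{v}=\ip{\II_x(u,v)}{w}$. The derivative $\partial_eP$ of $x\mapsto P_x$ sends a tangent vector $v$ to $\II_x(e,v)$ and a normal vector $w$ to $S^x_we$. We use the following known facts.
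\begin{itemize}
\item[(R1)] \cite[Theorems 4.8 and 4.18]{Fed} For $x,y\in M$ we have $|P_x^\perp(y-x)|\le|y-x|^2/2$. If $w\in N_yM$ and $|w|<1$, then $\Pi(y+w)=y$.
\item[(R2)] \cite[Proposition 6.1]{NSW} $\|S^x_w\|\le|w|$. Hence $\|\partial_eP\|\le|e|$. Differentiating $(y,w)\mapsto y+w$ shows that $\Pi$ is smooth at $y+w$ when $|w|<1$, with $D\Pi(y+w)=(I-S^y_w)^{-1}P_y$.
\item[(R3)] \cite[Theorem 1]{BLW} If $|x-y|<2$, then $d(x,y)\le2\arcsin(|x-y|/2)$.
\end{itemize}
In particular,
\begin{equation}\label{eq:angle}
\|P_x-P_y\|\le d(x,y)\le1.01\,|x-y|\le\tfrac13\qquad\text{when }|x-y|\le\tfrac14 .
\end{equation}
The nearest-point retraction is $v\mapsto\Pi(x+v)$. The orthographic retraction is the map $R_x$ in the next lemma, which is proved in Appendix~\ref{app:background}.

\begin{lemma}\label{lem:chart}
\textup{(i)} The map $y\mapsto P_x(y-x)$ is a diffeomorphism from $\{y\in M:|y-x|<1/4\}$ onto an open set containing $\{u\in T_xM:|u|\le1/5\}$. Its inverse $R_x(u)=x+u+h_x(u)$, where $h_x(u)\in N_xM$, satisfies
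\[
|R_x(u)-x|\le\tfrac87|u|,\qquad\|DR_x\|\le\tfrac32,\qquad\|Dh_x(u)\|\le C|u|,\qquad\|D^2h_x\|\le C.
\]
\textup{(ii)} If $r=|x-y|<1/4$, there is a unique pair $(v,w)$, smooth in $(x,y)$, such that
\begin{equation}\label{eq:vw}
x+v=y+w,\qquad v\in T_xM,\qquad
w\in\begin{cases}N_yM&\text{(nearest-point case)},\\ N_xM&\text{(orthographic case)}.\end{cases}
\end{equation}
It satisfies $|w|\le r^2$, so $\frac34r\le|v|\le\frac54r$. On $\{|v|\le1/10\}$ each retraction is a $2$-Lipschitz diffeomorphism onto $\{y:r<1/4,\ |v(x,y)|\le1/10\}$, with inverse $y\mapsto v(x,y)$.
\end{lemma}

\subsection{Distributions on manifolds}
For a probability measure $\mu$ and $\phi\ge0$, put $\Ent_\mu\phi=\int\phi\log\phi\,d\mu-\int\phi\,d\mu\,\log\int\phi\,d\mu$.

\begin{definition}[Divergences]
For $\rho=g\nu$, the KL divergence is $H(\rho|\nu)=\Ent_\nu g$ and the R\'enyi divergence of order two is $\Ren(\rho|\nu)=\log\int g^2d\nu$. By Jensen's inequality $H\le\Ren$.
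\end{definition}

\begin{definition}[Log-Sobolev inequality]
$\nu$ satisfies LSI with constant $\alpha$ if $\Ent_\nu\phi^2\le\frac2\alpha\int|\grad\phi|^2d\nu$ for all bounded locally Lipschitz $\phi$.
\end{definition}

LSI implies the Poincar\'e inequality $\alpha\Var_\nu\phi\le\int|\grad\phi|^2d\nu$. If $|a|\le1/4$, the probability measure proportional to $e^a\nu$ satisfies LSI with constant $\alpha/2$, by the Holley--Stroock lemma. See \cite{BGL} for both facts.

\subsection{Gaussian inequalities}
Let $\xi$ be a standard Gaussian in $\R^n$, let $\|\cdot\|_p$ be the $L^p$ norm for its law, and let $\gamma_\eps$ be the density of $\sqrt{2\eps}\,\xi$.
\begin{itemize}
\item[(G1)] $\E e^{|\xi|^2/4}=2^{n/2}$.
\item[(G2)] \cite{Pis} $\|F-\E F\|_4\le C\|\nabla F\|_4$ for Lipschitz $F$.
\item[(G3)] \cite{BGL,BG} Let $p$ be a probability density such that $p/\gamma_\eps$ is log-concave. If $s$ is $\ell$-Lipschitz on the support of $p$, then for $t\in\R$ and bounded $\phi\ge0$,
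\[
\E_pe^{t(s-\E_ps)}\le e^{\eps\ell^2t^2},\qquad\big(\E_p[\phi\,(s-\E_ps)]\big)^2\le4\eps\ell^2\,\E_p\phi\,\Ent_p\phi .
\]
\end{itemize}

\section{Main Results}\label{sec:main}
\subsection{Technical Overview}
\paragraph{Approximate reversibility.} The method of \cite{VW,WLP} differentiates the transition density $q(x,y)$ in the endpoint $y$. For the nearest-point retraction, $q$ contains the curvature at $y$, whose derivative is not controlled by the reach. We instead write
\[
\nu(x)q(x,y)=(\text{symmetric function})\cdot e^{A(x,y)},
\]
and show that $A$ is Lipschitz in its first variable. On a typical step $A$ can be as large as $\eps n\Lambda$. But when $x$ is drawn from $q(y,\cdot)$, it fluctuates around its mean $a(y)$ by only $\sigma=\eps\sqrt n\Lambda$. We absorb the mean into the reference measure, which becomes $e^a\nu$. A weighted Cauchy--Schwarz inequality, as in the Schur test, then loses only a factor $1+C\sigma^2$ per step. Integration by parts in the noise adds a gradient term to this inequality, and LSI turns that term into contraction.

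\paragraph{Reversing one projection.} To remove the bias, we add tangent noise to $x$, retract orthographically to a point $z$, and resample $x$ given $z$. This preserves $\nu$. The Jacobian of the forward step equals the Jacobian of the tangent chart at $z$, so the two cancel in the conditional law. What remains is a Gaussian on $T_zM$ times an explicit perturbation. The reach controls the gradient of this perturbation, and one more derivative controls its Hessian.

\subsection{Convergence Analysis}
\begin{assumption}\label{ass:M}
$M$ has reach at least $\tau$. The function $f$ is smooth, with Riemannian Hessian bounded by $L>0$ in operator norm.
\end{assumption}
\begin{assumption}\label{ass:lsi}
The probability density $\nu=e^{-f}$ satisfies LSI with a constant $\alpha\le\Lambda:=L+n/\tau^2$.
\end{assumption}
Both assumptions are in force from now on. The algorithms need $f$ only up to an additive constant.

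On a closed manifold $\alpha\le\Lambda$ is automatic. Indeed, with $\mathcal L=\Delta_M-\ip{\grad f}{\grad}$, the spectral gap gives $\alpha\int|\grad\phi|^2d\nu\le\int(\mathcal L\phi)^2d\nu$. Summing over the ambient coordinates, and using $\int|\grad f|^2d\nu=\int\Delta_Mf\,d\nu$, we get
\[
\alpha n\le\int\big(|\tr\II|^2+|\grad f|^2\big)d\nu\le n^2/\tau^2+nL .
\]
The uniform law on a sphere of radius $\tau$ has $\alpha=n/\tau^2$. Thus $\Lambda/\alpha$ plays the role of a condition number.

\paragraph{The unadjusted algorithm.} Let $M$ be closed, put $G=\max|\grad f|$, and let $Q$ be the transition operator of PLA with either retraction. We require
\begin{equation}\label{eq:step}
\eps\le\min\Big\{\frac{c_0}{n\Lambda},\ \frac n{G^2}\Big\}.
\end{equation}
The second condition says that the drift is no longer than the typical noise. The following lemma takes the place of the Fokker--Planck equation.

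\begin{lemma}\label{lem:energy}
Assume \eqref{eq:step} and put $\sigma=\eps\sqrt n\Lambda$. There are a continuous function $a$ with $|a|\le C\eps n\Lambda\le1/4$ and a splitting $Q=Q_1+Q_2$ into nonnegative kernels with the following property. Let $\mu\propto e^a\nu$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. For smooth $\phi$, the function $Q_1\phi$ is smooth and
\[
\|Q_1\phi\|_\mu^2+c\eps\|\grad Q_1\phi\|_\mu^2\le(1+C\sigma^2)\|\phi\|_\mu^2,\qquad\|Q_2\phi\|_\mu\le C\sigma^2\|\phi\|_\mu .
\]
\end{lemma}

\begin{theorem}\label{thm:pla}
Let $M$ be closed, assume \eqref{eq:step}, and let $\Ren(\rho_0|\nu)<\infty$. With either retraction, the iterates $x_k\sim\rho_k$ of PLA satisfy, for all $k\ge k_0:=C(1+\Ren(\rho_0|\nu))$,
\[
H(\rho_k|\nu)\le\Ren(\rho_k|\nu)\le e^{-c\alpha\eps(k-k_0)}\,\Ren(\rho_0|\nu)+\frac{C\eps n}{\alpha}\Big(L+\frac n{\tau^2}\Big)^2 .
\]
\end{theorem}

The same estimates apply when a PLA step is used as a Metropolis--Hastings proposal. For the orthographic retraction this is one-step constrained Hamiltonian Monte Carlo \cite{BSU,LRS}, with our length test applied to the move and to its reverse.

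\begin{proposition}\label{prop:mh}
Let $M$ be closed and assume \eqref{eq:step}. The Metropolis--Hastings chain with proposal $Q$ and target $\nu$ has spectral gap at least $c\alpha\eps$.
\end{proposition}

\paragraph{The Projected Proximal Sampler (PPS).} Let $\chi(v)=\min\{1,(2-20|v|/\tau)_+\}$. This function is log-concave, equals $1$ for $|v|\le\tau/20$, and vanishes for $|v|\ge\tau/10$. Let $p_\eps$ be the probability density proportional to $\chi^2\gamma_\eps$. One round of PPS from $x$ has two parts.
\begin{enumerate}
\item Forward step: draw $v\sim p_\eps$ in $T_xM$ and set $z=R_x(v)$. Call this kernel $K$.
\item Backward step: draw the next point from $\pi_z$, the conditional law of $x$ given $z$ under $\nu(dx)K(x,dz)$.
\end{enumerate}

\begin{theorem}\label{thm:pps}
PPS preserves $\nu$. If $\eps\le c\tau^2/n$ and $\rho_0\le\beta\nu$, then its iterates satisfy $\rho_k\le\beta\nu$ and
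\[
H(\rho_k|\nu)\le(1+c\alpha\eps)^{-k}H(\rho_0|\nu)+k\beta e^{-c\tau^2/\eps}.
\]
\end{theorem}

We now count the cost of the backward step. A \emph{query} returns $P_x$, $f(x)$ and $\grad f(x)$ at a point $x\in M$, or evaluates $R_x(v)$ for some $|v|\le\tau/10$. In part (b) below it also returns $\II_x$. When $M$ is given by constraints, $P_x$ and $\II_x$ come from their first and second derivatives, and $R_x(v)$ is a solve for Lagrange multipliers. Put
\[
\Gamma=\sup\Big\|\frac{d^2}{dt^2}P_{\omega(t)}\Big\|,\qquad\Lambda_2=\Lambda+n(\Gamma/\tau)^{2/3},
\]
where the supremum is over unit-speed geodesics $\omega$.

\begin{theorem}\label{thm:cost}
Let $\rho_0\le\beta\nu$ and $0<\delta<1$. From one sample of $\rho_0$, a point whose law is within $\delta$ of $\nu$ in total variation can be produced in either of the following ways.
\begin{itemize}
\item[(a)] With $\iota=C\log\frac{2n\Lambda(1+\log\beta)}{\alpha\delta}$, by an expected number of queries at most
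\[
C\iota^3\Big(\sqrt n+\frac{\log\beta}n\Big)\frac\Lambda\alpha .
\]
\item[(b)] If $\Gamma<\infty$, and with $\Lambda_2$ in place of $\Lambda$ in $\iota$, by at most
\[
C\iota^2\Big(1+\frac{\log\beta}n\Big)\frac{\Lambda_2}\alpha
\]
rounds. Each round makes $O(1)$ queries and at most one call to an arbitrary sampler, of total variation accuracy $e^{-\iota}$, for a density proportional to $e^{-U}$ on $\R^n$. After rescaling, $I\preceq\nabla^2U\preceq3I$ and $|\nabla U(0)|^2\le4(n+\iota)$. Evaluating $U$ and $\nabla U$ takes $O(1)$ queries.
\end{itemize}
\end{theorem}

\begin{corollary}
If $\Gamma<\infty$ and $\log\beta=\tilde O(n)$, then $\tilde O(n^{1/3}\Lambda_2/\alpha)$ expected queries suffice, with polylogarithmic dependence on $1/\delta$.
\end{corollary}
\begin{proof}
By \cite[Result 1]{CCRZ}, a strongly log-concave and log-smooth density on $\R^n$ with condition number $\kappa$ can be sampled to R\'enyi error $\eta$ with $\tilde O(\kappa^{2/3}n^{1/3}\,\mathrm{polylog}(1/\eta))$ expected gradient evaluations. Use this sampler in part (b), after locating the mode of $U$ by logarithmically many steps of gradient descent.
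\end{proof}

Any faster Euclidean sampler would transfer in the same way. Conversely, $M=\R^n$ is allowed, and a density with condition number $3$ has a Gaussian initial law with $\log\beta=O(n)$. So for $\Lambda_2/\alpha=O(1)$ and $\log\beta=O(n)$, sampling on submanifolds and well-conditioned log-concave sampling have the same query complexity up to logarithms.

On a closed manifold, one forward step with $\eps=c\tau^2/n$ from any point provides an initial law for these theorems. Its density is at most $2(4\pi\eps)^{-n/2}$, so
\[
\log\beta\le\max f-\min f+\log(\mathrm{Vol}(M)/\tau^n)+\tfrac n2\log(Cn).
\]

\section{Conclusion}
Under a log-Sobolev inequality, sampling on a submanifold does not require geodesics or Brownian motion. The algorithm tested in \cite{WLP} obeys the Euclidean error bound with $L+n/\tau^2$ in place of $L$, and high-accuracy sampling reduces to the log-concave case in $\R^n$.

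The results count exact projections as unit operations. We do not claim that the first-order bias in Theorem~\ref{thm:pla} is optimal. The term $n/\tau^2$ is of the right size for spheres, but it is probably pessimistic for products of many small factors and for Stiefel manifolds. We also leave open whether the reduction in Theorem~\ref{thm:cost}(b) holds under a bound on the reach alone.

\appendix
\section{More background}\label{app:background}
Recall that $\tau=1$ in all proofs, so that $\Lambda=L+n$.

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
(i) By \eqref{eq:angle}, $P_x$ shrinks vectors of $T_yM$ by a factor of at least $2/3$. So the map is a local diffeomorphism, and its local inverses have derivative of norm at most $3/2$. If $y$ and $y'$ have the same image, then by (R1)
\[
|y'-y|=|P_x^\perp(y'-y)|\le\tfrac13|y'-y|+\tfrac12|y'-y|^2\le\tfrac7{12}|y'-y|,
\]
so $y=y'$. For $r=|y-x|\le1/4$, (R1) gives $|P_x(y-x)|\ge\frac78r$, which exceeds $1/5$ at $r=1/4$. Since $M$ is a closed set, the image is both open and closed relative to the ball of radius $1/5$, and therefore contains it.

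With $y=R_x(u)$ we have $Dh_x=P_x^\perp P_yDR_x$, which is $O(|u|)$ by \eqref{eq:angle}. Finally $P_y^\perp D^2h_x=\II_y(DR_x,DR_x)$, and $|P_y^\perp w|\ge\frac23|w|$ for $w\in N_xM$. This bounds $D^2h_x$.

(ii) In the orthographic case $w=-P_x^\perp(y-x)$, and the claims follow from (R1) and (i). In the nearest-point case, \eqref{eq:angle} gives $T_xM\oplus N_yM=\R^N$, so $(v,w)$ is unique and smooth. Also $|w|\le\frac32|P_x^\perp w|=\frac32|P_x^\perp(y-x)|\le r^2$, and hence $\Pi(x+v)=y$ by (R1). Conversely, if $|v|\le1/10$ then $y=\Pi(x+v)$ satisfies \eqref{eq:vw} and $|y-x|\le2|v|$. By (R2) and \eqref{eq:angle}, the differential of the retraction is invertible and has norm at most $2$.
\end{proof}

\begin{lemma}\label{lem:gradtail}
$\int e^{|\grad f|^2/4L}d\nu\le e^{n/2}$.
\end{lemma}
\begin{proof}
The manifold is complete and $\grad f$ grows at most linearly, so the flow of $-\grad f$ is complete. Let $T$ be its map at time $1/(2L)$. Its Jacobian is at least $e^{-n/2}$, because $\Delta_Mf\le nL$. Along the flow $\frac d{dt}|\grad f|^2\ge-2L|\grad f|^2$, so
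\[
f(x)-f(Tx)\ge\frac{1-e^{-1}}{2L}|\grad f(x)|^2\ge\frac{|\grad f(x)|^2}{4L}.
\]
Substitute $y=Tx$ in $\int e^{-f(y)}dy=1$.
\end{proof}

\begin{lemma}\label{lem:nash}
Let $\mu$ satisfy LSI with constant $\alpha/2$, and let $0<t\le1/\alpha$. Let $g$ be a probability density relative to $\mu$ with $\|g\|_\mu^2=e^\lambda$. For bounded Lipschitz $\phi\ge0$,
\[
\Big(\int g\phi\,d\mu\Big)^2\le e^{\lambda-c\min\{1,\alpha t\lambda\}}\big(\|\phi\|_\mu^2+t\|\grad\phi\|_\mu^2\big).
\]
\end{lemma}
\begin{proof}
Assume $\|\phi\|_\mu=1$, and put $\hat g=e^{-\lambda/2}g$ and $E=\Ent_\mu\phi^2$. If $E\ge\lambda/16$, then LSI gives $t\|\grad\phi\|_\mu^2\ge\alpha t\lambda/64$, and the claim follows from $\int\hat g\phi\,d\mu\le1$.

If $E<\lambda/16$, it suffices to show $\int\hat g\phi\,d\mu\le1-c\min\{1,\lambda\}$. For $\lambda\ge8$, split the integral at $\phi=e^{\lambda/4}$. Since $\int\phi^2(\log\phi^2)_+d\mu\le E+1$,
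\[
\int\hat g\phi\,d\mu\le e^{-\lambda/4}+\sqrt{2(E+1)/\lambda}\le e^{-2}+\sqrt{3/8}<\tfrac34 .
\]
For $\lambda<8$ we have $\|\hat g-1\|_\mu^2=2(1-e^{-\lambda/2})\ge\lambda/5$. Squared Hellinger distance is at most KL divergence, so $\|\phi-1\|_\mu^2\le E<\lambda/16$. Hence $2-2\int\hat g\phi\,d\mu=\|\hat g-\phi\|_\mu^2\ge c\lambda$.
\end{proof}

\section{Derivation of the transition laws}
The first lemma converts a motion of the base point into a motion of the tangent vector.

\begin{lemma}\label{lem:base}
For each unit vector $e\in T_xM$ there is a smooth vector field $Y$ on $\{v\in T_xM:|v|\le1/10\}$, with $|Y|+\|DY\|\le C$, that has the following property. Let $x_t$ be a curve with $x_0=x$ and $\dot x_0=e$. Let $v_t\in T_{x_t}M$ have value $v$ and covariant derivative $v'$ at $t=0$. Then
\[
\frac d{dt}\Big|_{t=0}\Retr_{x_t}(v_t)=D\Retr_x(v)\,[\,Y(v)+v'\,].
\]
In the orthographic case, $\Div Y$ is moreover $Cn$-Lipschitz.
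\end{lemma}
\begin{proof}
Put $y_t=\Retr_{x_t}(v_t)$ and $y=y_0$. The ambient derivative of $v_t$ is $v'+\II_x(e,v)$.

In the nearest-point case, (R2) gives $\dot y=(I-S^y_w)^{-1}P_y(e+v'+\II_x(e,v))$. Take
\[
Y(v)=e+(P_xP_y|_{T_xM})^{-1}P_xP_y\,\II_x(e,v).
\]
Since $P_x$ is injective on $T_yM$, we have $P_yY=P_y(e+\II_x(e,v))$, which proves the identity. The bounds hold because $v\mapsto P_y$ is $2$-Lipschitz and $P_xP_y|_{T_xM}\succeq\frac23I$.

In the orthographic case, differentiate $v_t=P_{x_t}(y_t-x_t)$ and apply $P_x$. This gives $v'=S^x_{h_x(v)}e+P_x\dot y-e$. Since $DR_x=(P_x|_{T_yM})^{-1}$, we may take $Y(v)=e-S^x_{h_x(v)}e$. In an orthonormal basis $(e_j)$ we have $\Div Y=-\sum_j\ip{\II_x(e,e_j)}{\partial_jh_x}$. All the bounds now follow from Lemma~\ref{lem:chart}(i).
\end{proof}

Let $J(x,y)=|\det(P_y:T_xM\to T_yM)|$. It is symmetric, because the adjoint of this map is $P_x:T_yM\to T_xM$. For $r=|x-y|<1/4$ take $(v,w)$ from \eqref{eq:vw}. By (R2) and Lemma~\ref{lem:chart}, a move of PLA has the following density on $\{|v|\le1/10\}$:
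\begin{equation}\label{eq:q}
q(x,y)=\gamma_\eps\big(v+\eps\grad f(x)\big)\times
\begin{cases}\det(I-S^y_w)/J(x,y)&\text{(nearest-point)},\\ J(x,y)&\text{(orthographic)}.\end{cases}
\end{equation}
We use this formula to define $q$ for all $r<1/4$.

\begin{lemma}\label{lem:A}
Suppose $\eps G^2\le n$. There is a smooth function $A$ on $\{r<1/4\}$ such that
\begin{equation}\label{eq:balance}
\nu(x)q(x,y)e^{A(y,x)}=\nu(y)q(y,x)e^{A(x,y)}.
\end{equation}
With $\ell(r)=\Lambda(r+\sqrt{n\eps})+r^3/\eps$, it satisfies $|\grad_xA(x,y)|\le C\ell(r)$ and $|A(x,y)|\le Cr\ell(r)$ for $r\le1/5$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
A(x,y)={}&\tfrac12\big[f(y)-f(x)-\ip{\grad f(x)}v\big]+\frac{|x-y|^2-|v|^2}{4\eps}\\
&+\tfrac\eps8\big[|\grad f(y)|^2-|\grad f(x)|^2\big]+\log\det(I-S^y_w),
\end{align*}
and omit the last term in the orthographic case. Expanding the square in \eqref{eq:q} shows that $\nu(x)q(x,y)e^{-A(x,y)}$ is symmetric. This is \eqref{eq:balance}.

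Fix $y$ and move $x$ with unit velocity $e$. By \eqref{eq:vw}, $\dot v=-e+\dot w$, and so $P_x^\perp\dot w=\II_x(e,v)$. In the nearest-point case $w$ and $\dot w$ lie in $N_yM$, and we apply \eqref{eq:angle}. In the orthographic case $P_xw=0$ and $P_x\dot w=-S^x_we$. In both cases we obtain
\[
|\dot w|\le Cr,\qquad|P_x\dot w|\le Cr^2,\qquad|P_xw|\le Cr^3 .
\]
We now differentiate the four terms of $A$.
\begin{itemize}
\item The first bracket has derivative $-\Hess f(e,v)-\ip{\grad f(x)}{P_x\dot w}=O(Lr+Gr^2)$. Here $Gr^2\le r^2\sqrt{n/\eps}\le nr+r^3/\eps$.
\item Since $|x-y|^2-|v|^2=|w|^2-2\ip vw$, its derivative is $2\ip e{P_xw}-2\ip v{P_x\dot w}=O(r^3)$.
\item The third term has derivative at most $\eps GL\le L\sqrt{n\eps}$ in absolute value.
\item The last term has derivative $-\tr[(I-S^y_w)^{-1}S^y_{\dot w}]=O(nr)$. The point $y$ is fixed, so $\II$ is not differentiated.
\end{itemize}
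This proves the gradient bound for all $r<1/4$. As $A(y,y)=0$, integrating along a shortest geodesic from $y$ to $x$ gives the bound on $|A|$.
\end{proof}

\begin{lemma}\label{lem:back}
Fix $z\in M$ and put $b=\grad f(z)$. For $u\in T_zM$ with $|u|\le1/5$, write $x=R_z(u)$ and
\[
W(u)=f(x)-f(z)-\ip bu+\frac{|P_x(z-x)|^2-|u|^2}{4\eps}.
\]
Then $\pi_z$ is the image under $R_z$ of the density on $\{|u|\le1/5\}$ proportional to
\begin{equation}\label{eq:back}
\exp\Big(-\frac{|u|^2}{4\eps}-\ip bu-W(u)\Big)\,\chi\big(P_x(z-x)\big)^2 .
\end{equation}
The last factor equals $1$ for $|u|\le1/25$. Moreover,
\begin{align*}
|W(u)|&\le C(L+|b||u|)|u|^2+|u|^2/(200\eps),\\
|\nabla W(u)|&\le C\big(L+|b||u|+|u|^2/\eps\big)|u|,\\
\|\nabla^2W(u)\|&\le C\big(L+|b||u|+(|u|^2+\Gamma|u|^3)/\eps\big).
\end{align*}
\end{lemma}
\begin{proof}
The kernel $K$ has density $p_\eps(P_x(z-x))J(x,z)$ on $\{|x-z|<1/4\}$, and this vanishes unless $|x-z|<1/8$. The coordinate $u=P_z(x-z)$ satisfies $du=J(x,z)\,dx$. This gives \eqref{eq:back}. If $|u|\le1/25$ then $|x-z|\le1/20$, so the cutoff equals $1$.

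The Hessian of $f\circ R_z$ is $\Hess f(DR_z,DR_z)+\ip{\grad f(x)}{P_xD^2h_z}$. Since $D^2h_z$ takes values in $N_zM$ and $|\grad f(x)|\le|b|+CL|u|$, this Hessian is $O(L+|b||u|)$. The gradient of $f\circ R_z$ at $0$ is $b$. These facts bound the part of $W$ that involves $f$.

For the rest, put $\eta(u)=P_x^\perp(z-x)$, so that $|P_x(z-x)|^2-|u|^2=|h_z|^2-|\eta|^2$. By (R1), $|h_z|$ and $|\eta|$ are at most $\frac23|u|^2$. The difference of their squares is therefore at most $|u|^2/50$ in absolute value. Along a unit-speed line in $u$,
\[
\dot\eta=-\dot P(z-x),\qquad\ddot\eta=-\ddot P(z-x)+\dot P\dot x,
\]
where $\|\dot P\|\le C$ and $\|\ddot P\|\le C(1+\Gamma)$. Hence $|\dot\eta|\le C|u|$ and $|\ddot\eta|\le C(1+\Gamma|u|)$. Together with Lemma~\ref{lem:chart}(i), this bounds the first two derivatives of $|h_z|^2-|\eta|^2$ by $C|u|^3$ and $C(|u|^2+\Gamma|u|^3)$.
\end{proof}

\section{Missing proofs of Section~\ref{sec:main}}
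\subsection{Proof of Lemma~\ref{lem:energy}}
By \eqref{eq:step} we have $\eps n^2\le c_0$ and $\eps G\le\sqrt{n\eps}$. Let $r_0\le1/70$ be a small absolute constant, fixed in Step 1, and take $c_0\le r_0^2$. Then $\eps G\le r_0$. Write
\[
\Phi_x(\xi)=\Retr_x\big(-\eps\grad f(x)+\sqrt{2\eps}\,\xi\big).
\]

\paragraph{Step 1: fluctuations of $A$.} Let $\hat\xi$ be the nearest point to $\xi$ in the ball $\{\sqrt{2\eps}|\xi|\le6r_0\}$. Define
\[
F_x(\xi)=A\big(\Phi_x(\hat\xi),x\big),\qquad a(x)=\E F_x,\qquad\bar F_x=F_x-a(x).
\]
Put $\zeta=n+|\xi|^2$. The distance $r=|\Phi_x(\hat\xi)-x|$ satisfies $r\le14r_0$ and $r^2\le C\eps\zeta$. Lemma~\ref{lem:A} gives
\[
|\nabla F_x|\le C\eps\sqrt\zeta\,(\Lambda+\zeta)\le C\sigma(\zeta/n)^{3/2},\qquad
|F_x|\le C(\eps\Lambda+r^2)\zeta\le C\eps n\Lambda(\zeta/n)^2,
\]
with constants independent of $r_0$. It follows that $|a|\le C\eps n\Lambda$ and, by (G2), that $\|\bar F_x\|_4\le C\sigma$.

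Choose $r_0$, and then $c_0$, so small that $|F_x|\le\zeta/100$. On $\{|\xi|^2\le4n\}$ we have $|F_x|\le C$. On the complement $4|F_x|\le|\xi|^2/4-n/2$. By (G1), $\|e^{|\bar F_x|}\|_4\le C$. The inequalities $e^t\le1+t+t^2e^{|t|}$ and $|e^t-1|\le|t|e^{|t|}$ now give
\begin{equation}\label{eq:mgf}
\E e^{\pm\bar F_x}\le1+C\sigma^2,\qquad\|e^{-\bar F_x}-1\|_2\le C\sigma .
\end{equation}

\paragraph{Step 2: the splitting.} Let $\chi_1(\xi)=\chi(\sqrt{2\eps}\,\xi/(10r_0))$, which is supported in $\Omega=\{\sqrt{2\eps}|\xi|\le r_0\}$. Define
\[
Q_1\phi(x)=\E\big[\chi_1(\xi)\,\phi(\Phi_x(\xi))\big],\qquad Q_2=Q-Q_1 .
\]
Writing $\xi$ in a local orthonormal frame shows that $Q_1\phi$ is smooth. The kernel $Q_2$ is nonnegative, and by (G1) its mass is $\E(1-\chi_1)\le e^{-r_0^2/64\eps}$. Hence $(Q_2\phi)^2\le e^{-r_0^2/64\eps}Q(\phi^2)$.

A crude bound on $\nu Q$ suffices here. Every move has $r\le1/5$, so $\nu(x)\le e^G\nu(y)$. Also $|v+\eps\grad f(x)|^2\ge r^2/4-n\eps$, so \eqref{eq:q} gives $q(x,y)\le C^n\eps^{-n/2}e^{-r^2/16\eps}$. Integrating over $x$ in the chart $R_y$ yields $\nu Q\le(1+C^ne^G)\nu$. Both $n$ and $G$ are at most $\sqrt{c_0}/\eps$. So for small $c_0$ the norm of $Q_2$ on $L^2(\nu)$ is at most $Ce^{-c/\eps}\le C\eps^2\le C\sigma^2$. The same holds on $L^2(\mu)$, since $|a|\le1/4$.

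\paragraph{Step 3: the gradient.} Fix $x$ and a unit vector $e\in T_xM$. Transport $\xi$ in parallel along a curve with velocity $e$. This preserves its law and its norm, and $v=-\eps\grad f+\sqrt{2\eps}\,\xi$ has covariant derivative $-\eps\Hess f\,e$. Put
\[
Z(\xi)=\chi_1(\xi)\big(Y(v)-\eps\Hess f(x)\,e\big),\qquad s=\ip\xi Z-\Div_\xi Z .
\]
Lemma~\ref{lem:base} and Gaussian integration by parts give
\begin{equation}\label{eq:ibp}
\sqrt{2\eps}\,\partial_eQ_1\phi(x)=\E\ip{\nabla_\xi(\phi\circ\Phi_x)}Z=\E[\phi(\Phi_x)\,s],\qquad\E s=0 .
\end{equation}
We have $|Z|\le C$ and $\|DZ\|\le C\sqrt\eps\le C/n$. Therefore $|s|\le|\ip\xi{Z(0)}|+C\zeta/n$, and $\|s\|_4\le C$.

\paragraph{Step 4: a weighted Cauchy--Schwarz inequality.} Let $\theta=e^{-\bar F_x}$. By \eqref{eq:mgf} and Step 2, $\|\theta\chi_1-1\|_2\le C\sigma$. Since $\E s=0$, it follows that $|\E[\theta\chi_1s]|\le C\sigma$. So for every real $t$,
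\[
\E\big[\theta(\chi_1+ts)^2\big]\le1+C\sigma^2+C\sigma|t|+Ct^2\le(1+C\sigma^2)(1+C_1t^2),
\]
with $C_1$ absolute. Both $\chi_1$ and $s$ vanish outside $\Omega$, so \eqref{eq:ibp} and Cauchy--Schwarz give
\[
\big(Q_1\phi(x)+t\sqrt{2\eps}\,\partial_eQ_1\phi(x)\big)^2\le(1+C\sigma^2)(1+C_1t^2)\,\E\big[1_\Omega\,\phi(\Phi_x)^2e^{\bar F_x}\big].
\]
Divide by $1+C_1t^2$ and take the supremum over $t$ and $e$:
\begin{equation}\label{eq:point}
Q_1\phi(x)^2+\frac{2\eps}{C_1}|\grad Q_1\phi(x)|^2\le(1+C\sigma^2)\,\E\big[1_\Omega\,\phi(\Phi_x)^2e^{\bar F_x}\big].
\end{equation}

\paragraph{Step 5: reversal.} If $\xi\in\Omega$, then $y=\Phi_x(\xi)$ satisfies $r=|x-y|\le4r_0$. For any such pair, the move from $y$ to $x$ has $|v(y,x)|\le5r_0$. Its noise thus has $\sqrt{2\eps}|\xi|\le6r_0$, and is not altered by the truncation in Step 1. By \eqref{eq:balance} and \eqref{eq:mgf},
\begin{align*}
\int\E\big[1_\Omega\,\phi(\Phi_x)^2e^{\bar F_x}\big]e^{a(x)}\nu(x)\,dx
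&\le\iint_{r\le4r_0}\phi(y)^2e^{A(y,x)}\nu(x)q(x,y)\,dy\,dx\\
&=\iint_{r\le4r_0}\phi(y)^2e^{A(x,y)}\nu(y)q(y,x)\,dx\,dy\\
&\le\int\phi(y)^2\,\E e^{F_y}\,\nu(y)\,dy
\le(1+C\sigma^2)\int\phi^2e^a\,d\nu .
\end{align*}
Integrating \eqref{eq:point} against $\mu$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:pla}}
Write $\rho_k=g_k\mu$ and $\lambda_k=\Ren(\rho_k|\mu)$. Let $\phi\ge0$ be smooth with $\|\phi\|_\mu=1$. Then
\[
\int g_{k+1}\phi\,d\mu=\int g_kQ_1\phi\,d\mu+\int g_kQ_2\phi\,d\mu .
\]
Apply Lemma~\ref{lem:nash} with $t=c\eps$ to the first term, and then Lemma~\ref{lem:energy} to both terms. Taking the supremum over $\phi$ and then logarithms gives
\[
\lambda_{k+1}\le\lambda_k-c_1\min\{1,\alpha\eps\lambda_k\}+C\sigma^2
\]
for an absolute $c_1\le1$. Since $\sigma\le c_0$, we may assume $C\sigma^2\le c_1/2$.

While $\lambda_k>1/(\alpha\eps)$, each step lowers $\lambda_k$ by at least $c_1/2$. This phase lasts at most $\lceil2\lambda_0/c_1\rceil$ steps. Once $\lambda_k\le1/(\alpha\eps)$, we have
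\[
\lambda_{k+1}\le(1-c_1\alpha\eps)\lambda_k+C\sigma^2\le1/(\alpha\eps).
\]
Hence $\lambda_k\le e^{-c_1\alpha\eps(k-k_0)}\lambda_0+C\sigma^2/(\alpha\eps)$ whenever $k\ge k_0\ge\lceil2\lambda_0/c_1\rceil$. Here $\sigma^2/(\alpha\eps)=\eps n\Lambda^2/\alpha$.

Finally, $\Ren(\rho|\mu)$ and $\Ren(\rho|\nu)$ differ by at most $2\max|a|$. This is at most $1/2$, and also at most $C\eps n\Lambda^2/\alpha$ because $\alpha\le\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:mh}}
If $|\xi|\le4\sqrt n$, the proposal $y=\Phi_x(\xi)$ has $r\le C\sqrt{n\eps}$. The reverse move then passes the length test, and Lemma~\ref{lem:A} gives $|A(x,y)|+|A(y,x)|\le C\eps n\Lambda\le1/2$. By \eqref{eq:balance} the proposal is accepted with probability at least $e^{-1/2}$. So the Dirichlet form of the chain satisfies
\[
\mathcal E(\phi)\ge c\int\E\big[1_{\{|\xi|\le4\sqrt n\}}\big(\phi(\Phi_x)-\phi(x)\big)^2\big]\nu(x)\,dx .
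\]
Let $\chi_0(\xi)=\min\{1,(2-|\xi|/(2\sqrt n))_+\}$, so that $\E\chi_0\ge3/4$. For smooth $\phi$ put $Q_0\phi=\E[\chi_0\,\phi(\Phi_x)]/\E\chi_0$. Since $\chi_1=1$ on the support of $\chi_0$, the computation in \eqref{eq:ibp} gives
\[
\sqrt{2\eps}\,(\E\chi_0)\,\partial_eQ_0\phi(x)=\E\big[\big(\phi(\Phi_x)-\phi(x)\big)s_0\big],\qquad s_0=\chi_0s-\ip{\nabla\chi_0}Z .
\]
The function $s_0$ is supported in $\{|\xi|\le4\sqrt n\}$ and has $\|s_0\|_2\le C$. By Cauchy--Schwarz,
\[
\|\phi-Q_0\phi\|_\nu^2+\eps\|\grad Q_0\phi\|_\nu^2\le C\mathcal E(\phi).
\]
The Poincar\'e inequality for $Q_0\phi$ now yields $\Var_\nu\phi\le C\mathcal E(\phi)/(\alpha\eps)$. This extends to $L^2(\nu)$ by density. \qed

\subsection{Proof of Theorem~\ref{thm:pps}}
If $\rho_k\le\beta\nu$, then $\rho_kK=\phi\cdot\nu K$ for some $0\le\phi\le\beta$. Data processing gives $\Ent_{\nu K}\phi\le H(\rho_k|\nu)$, and Bayes' rule gives $\rho_{k+1}=(K\phi)\nu\le\beta\nu$. The case $\phi=1$ shows that $\nu$ is invariant. It remains to prove
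\begin{equation}\label{eq:sdpi}
(1+c\alpha\eps)\Ent_\nu K\phi\le\Ent_{\nu K}\phi+\beta e^{-c/\eps}\qquad\text{for }0\le\phi\le\beta .
\end{equation}
Both sides are continuous under bounded convergence in $L^1(\nu K)$. So we may assume that $\phi$ is smooth and bounded away from zero.

Fix $x$ and a unit vector $e\in T_xM$, and let $\E$ denote expectation over $v\sim p_\eps$. Apply Lemma~\ref{lem:base} with $v'=0$ and integrate by parts. This gives $\partial_eK\phi(x)=\E[\phi(R_x(v))(s_1+s_2)]$, where
\[
s_1=\frac{\ip vY}{2\eps}-\Div Y,\qquad s_2=-\frac{2\ip Y{\nabla\chi}}\chi,\qquad\E(s_1+s_2)=0 .
\]
The function $s_1$ has Lipschitz constant $C/\eps+Cn\le C/\eps$. By (G1) we have $\int\chi^2\gamma_\eps\ge1/2$, and
\[
\E s_2^2\le C\int_{|v|\ge1/20}\gamma_\eps\le Ce^{-c/\eps}.
\]
Write $s_1+s_2=(s_1-\E s_1)+(s_2-\E s_2)$. Use (G3) for the first part and Cauchy--Schwarz for the second:
\[
\frac{|\grad K\phi(x)|^2}{K\phi(x)}\le\frac C\eps\Ent_{K(x,\cdot)}\phi+C\beta e^{-c/\eps}.
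\]
Integrate against $\nu$. By LSI the left side is at least $2\alpha\Ent_\nu K\phi$. On the right side,
\[
\int\Ent_{K(x,\cdot)}\phi\;\nu(x)\,dx=\Ent_{\nu K}\phi-\Ent_\nu K\phi .
\]
Rearranging gives \eqref{eq:sdpi}, and iterating it proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
Put $m=n+\iota$, and choose
\[
\text{(a)}\quad\eps=\frac{c_0}{\iota^2\Lambda(\sqrt n+n^{-1}\log\beta)},\qquad\qquad
\text{(b)}\quad\eps=\frac{c_0}{\iota\Lambda_2(1+n^{-1}\log\beta)} .
\]
Since $m\le2\iota n$, in both cases
\begin{equation}\label{eq:small}
\eps(L+m)\le2c_0,\qquad\eps L(1+n^{-1}\log\beta)\le c_0,\qquad\eps(\iota+\log\beta)\le c_0 .
\end{equation}
We run $k=\lceil C\iota/(\alpha\eps)\rceil$ rounds. The constant in the definition of $\iota$ is chosen last, so large that $(k+\log\beta)e^{-\iota}\le c_0\delta^2$.

For exact PPS, Theorem~\ref{thm:pps} and \eqref{eq:small} give $H(\rho_k|\nu)\le e^{-\iota}\log\beta+ke^{-\iota}$. By Pinsker's inequality $\rho_k$ is within $\delta/2$ of $\nu$. The forward step takes $O(1)$ queries. It remains to implement the backward step.

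\paragraph{Step 1: the gradient is moderate.} Call $z$ \emph{good} if $b=\grad f(z)$ satisfies $\eps|b|^2\le m$. In each round of exact PPS, the current point $x$ has law at most $\beta\nu$. By Lemma~\ref{lem:gradtail}, $|\grad f(x)|^2\le4L(m+\log\beta)$ except with probability $e^{-\iota}$. By (G1), $|v|\le4\sqrt{m\eps}$ except with probability $2e^{-m}$, and in that case $d(x,z)\le5\sqrt{m\eps}$. When both events occur, \eqref{eq:small} gives
\[
\eps|b|^2\le8\eps L(m+\log\beta)+50\eps^2L^2m\le m .
\]
So $z$ is good with probability at least $1-3e^{-\iota}$. If it is not, the implementation returns $z$ as the next point. From now on assume that $z$ is good.

\paragraph{Step 2: localization.} Let $\varrho=16\sqrt{m\eps}$, which is at most $1/50$, and let $B=\{|u|\le\varrho\}$. By Lemma~\ref{lem:back} and \eqref{eq:small}, $|W(u)|\le|u|^2/(16\eps)$ for $|u|\le1/5$. Consider any probability density on $T_zM$ proportional to
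\begin{equation}\label{eq:family}
e^{-U(u)},\qquad U(u)=\frac{|u|^2}{4\eps}+\ip bu+\widetilde W(u),
\end{equation}
where $\widetilde W=W$ on $B$ and $-|u|^2/(16\eps)\le\widetilde W\le\infty$ everywhere. The density \eqref{eq:back} is of this form.

Since $|\ip bu|\le|u|^2/(16\eps)+4m$, we have $e^{-U}\le e^{4m-|u|^2/8\eps}$ everywhere and $e^{-U}\ge e^{-4m-3|u|^2/8\eps}$ on $B$. The probability of the complement of $B$ is therefore at most
\[
\frac{e^{4m-\varrho^2/16\eps}\,(16\pi\eps)^{n/2}}{\frac12e^{-4m}(8\pi\eps/3)^{n/2}}=2\cdot6^{n/2}e^{-8m}\le e^{-m}.
\]
All these laws agree when conditioned on $B$. Let $\hat u$ be the nearest point to $u$ in $B$. If we sample $u$ from any one of the laws \eqref{eq:family} with total variation error $Ce^{-\iota}$, then the law of $R_z(\hat u)$ is within $Ce^{-\iota}$ of $\pi_z$.

\paragraph{Step 3(a): rejection sampling.} Take $\widetilde W(u)=W(\hat u)$. Since $|b|\varrho\le16m$, Lemma~\ref{lem:back} shows that $\widetilde W$ is $\ell$-Lipschitz with $\ell=C(L+m)\sqrt{m\eps}$. By the choice of $\eps$,
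\[
4\eps\ell^2\le C\eps^2\iota^3n\Lambda^2\le\frac1{5\iota}.
\]
Draw $u$ and $u'$ independently from $\mathcal N(-2\eps b,2\eps I)$, and put $X=\widetilde W(u')-\widetilde W(u)$. Accept $u$ with probability $\min\{1,e^X/2\}$, and repeat until acceptance.

With the weight $e^X/2$ in place of this probability, the resulting measure of $u$ would be exactly proportional to \eqref{eq:family}. Its mass would be $\E e^X/2\ge1/2$. By (G3), $\E e^{tX}\le e^{t^2/(10\iota)}$. Taking $t=5\iota\log2\ge1$, the mass lost by truncating the weight at $1$ is
\[
\E(e^X/2-1)_+\le2^{-t}\,\E e^{tX}\le e^{-\iota}.
\]
So each trial succeeds with probability at least $1/4$, and the accepted point has total variation error at most $2e^{-\iota}$. A round costs $O(1)$ queries in expectation.

\paragraph{Step 3(b): a log-concave problem.} Fix a smooth radial function $\psi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Its gradient and Hessian have dimension-free bounds. Take $\widetilde W(u)=\psi(u/\varrho)W(u)$. Since $W(0)=0$ and $\nabla W(0)=0$, Lemma~\ref{lem:back} gives
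\[
\eps\|\nabla^2\widetilde W\|\le C\eps\sup_{|u|\le2\varrho}\|\nabla^2W(u)\|\le C\big(\eps(L+m)+\Gamma(m\eps)^{3/2}\big)\le\tfrac14 .
\]
Hence $\frac1{4\eps}I\preceq\nabla^2U\preceq\frac3{4\eps}I$ on all of $T_zM\cong\R^n$, and $\nabla U(0)=b$. Rescaling $u$ by $2\sqrt\eps$ gives the normalization in the theorem.

By the formulas in the proof of Lemma~\ref{lem:back}, $U(u)$ and $\nabla U(u)$ are determined by $x=R_z(u)$ and by the values of $P$, $\II$, $f$ and $\grad f$ at $x$ and $z$. Here we use $DR_z=(P_z|_{T_xM})^{-1}$. One call to the Euclidean sampler therefore implements the step.

\paragraph{Step 4: total error.} Couple the implementation with exact PPS. While they agree, use the same forward step and a maximal coupling of the backward steps. By Steps 1--3, they separate within $k$ rounds with probability at most $Cke^{-\iota}\le\delta/2$. The output is thus within $\delta$ of $\nu$, and the value of $k$ gives both stated costs. \qed

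\end{document}
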